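# The Bernoulli Parameter of G-OPE: Universal Tuning Curves and Tight Worst-Case Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** G-OPE is a stochastic Frank-Wolfe method for MAP inference in Latent Dirichlet Allocation. It extends OPE by a Bernoulli parameter $p$, which is chosen by grid search. We determine what this parameter can do and what it costs to tune, in the worst case over topic matrices and documents of unrestricted length. Fix $K$ topics, a Dirichlet parameter $\alpha<1$, a floor $\epsilon\le 1/(2K)$ on the topic proportions and an initial point, and let $p\in[0.1,0.9]$. For $K\ge15$, every continuous function of $p$ with values in $[0,1]$ is, up to an arbitrarily small uniform error, the probability that G-OPE converges to the global maximizer on some instance. For $K\ge29$, a sufficiently large number $T$ of iterations and small $\delta$, the number of documents needed to tune $p$ to expected regret $\delta$, in a log predictive probability of range at most one, is
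$$\Theta\Big(\delta^{-2}\log\tbinom{T+\min\{K,T^2\}}{T}\Big).$$
Both results come from a construction that makes G-OPE execute a counter program stored in the likelihood of a document.

**Keywords.** Topic models, MAP estimation, Frank-Wolfe algorithm, parameter tuning, lower bounds.

## 1 Introduction

Latent Dirichlet Allocation (LDA) [3] describes a document by its proportions over $K$ topics. When the Dirichlet parameter is small, the maximum a posteriori (MAP) estimate of these proportions is the solution of a non-concave problem, which is NP-hard in the worst case [13]. The OPE algorithm [14] repeatedly tosses a fair coin between the likelihood and the prior, and takes Frank-Wolfe steps on the running average of the functions drawn.

Vu, Bui, Than and Ichise [17] gave the coin a bias $p$ and called the result G-OPE. They tried 17 values of $p$ between 0.1 and 0.9, and found that the best one changes with the corpus and with the measure of quality. Their convergence theorem, however, is the same for every $p$, because the draws are reweighted to be unbiased.

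This leaves two questions. In what ways can the performance of G-OPE depend on $p$? How much data is needed to find a good $p$? One might expect a mild dependence, since the likelihood is concave, the prior is fixed, and to first order $p$ only scales a vanishing noise.

Our contributions are as follows:

— We show that G-OPE can be programmed. A suitable document makes it run any counter program whose branches test the current weight of the prior. The answer of the program then decides which local maximum is reached (Lemma 2).

— We show that, with $K\ge15$ topics, the probability of converging to the global maximizer can approximate any continuous curve in $p$ (Theorem 1). Tuning can thus turn almost certain failure into almost certain success, and no grid fixed in advance is safe.

— We determine the minimax regret of tuning $p$ from $N$ documents up to absolute constants, for all $N$, all $K\ge29$ and all large $T$ (Theorem 2). This single parameter has statistical dimension of order $K\log(2T/K)$ for $K\le T$, of order $T\log(2K/T)$ for $T\le K\le T^2$, and of order $T\log T$ for larger $K$.

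These are worst-case results about inference with fixed topics and a fixed initial point. The hard documents are very long, and we do not claim that they resemble natural text.

**Organization:** Section 2 recalls G-OPE and discusses earlier work. Section 3 constructs the documents. Section 4 proves the two theorems, and Section 5 concludes. Section 6 bounds the vocabulary size in the lower bound.

**Notation:** $\Delta_K$ is the unit simplex and $\overline\Delta_K=\{\boldsymbol\theta\in\Delta_K:\theta_k\ge\epsilon\text{ for all }k\}$. The vertex of $\overline\Delta_K$ with largest $k$-th coordinate is $\boldsymbol v_k$. We write $I=[0.1,0.9]$, and $\Phi$ is the standard normal distribution function. Throughout, $\alpha\in(0,1)$, $\epsilon\in(0,1/(2K)]$ and $\boldsymbol\theta_1\in\overline\Delta_K$ are arbitrary but fixed. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2 Related Work

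An *instance* consists of a topic matrix $\boldsymbol\beta$ over $V$ words and a vector $\boldsymbol d$ of integer word counts. The MAP problem is to maximize $f=g_1+g_2$ over $\overline\Delta_K$, where
$$g_1(\boldsymbol\theta)=\sum_j d_j\log\sum_k\theta_k\beta_{kj},\qquad g_2(\boldsymbol\theta)=(\alpha-1)\sum_k\log\theta_k .$$

**Algorithm 1** G-OPE [17]

> **Input:** $\boldsymbol d$, $\boldsymbol\beta$, $\alpha$, $p$ and $\boldsymbol\theta_1$.
>
> **For** $t=1,2,\dots$:
> 1. Draw $f_t=g_1/p$ with probability $p$, and $f_t=g_2/(1-p)$ otherwise.
> 2. Set $F_t=\frac1t\sum_{h\le t}f_h$.
> 3. Select the topic $k$ that maximizes $\langle F_t'(\boldsymbol\theta_t),\boldsymbol v_k\rangle$.
> 4. Set $\boldsymbol\theta_{t+1}=\boldsymbol\theta_t+(\boldsymbol v_k-\boldsymbol\theta_t)/t$.

Ties are broken by a fixed order of the topics. We use the vertices of $\overline\Delta_K$, as in [14], because with those of $\Delta_K$ the gradient at $\boldsymbol\theta_2$ would be undefined.

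Gupta and Roughgarden [7] formulated parameter tuning as a learning problem. Balcan et al. [1] bound its sample complexity by counting the pieces of the performance curve. Our upper bound uses their argument, which gives dimension $O(T\log K)$ if one simply allows $K$ choices per step. The failure of fixed grids is known for branch-and-bound [2]. There are sample complexity bounds for simulated annealing [4], and tight bounds for general classes of piecewise polynomial tuning problems [9].

The closest results are those of Sharma on the step size of gradient descent. The upper bounds in [11] are matched up to logarithmic factors in [12, Theorem L.2], using piecewise quadratic objectives that may be discontinuous. Here the objective must be an LDA log posterior, which is analytic and whose only adjustable part is concave. Moreover, $p$ reaches the iterates only through a random walk. We know of no earlier lower bound for tuning G-OPE.

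Theorem 1 is in the spirit of the theorem that any nonincreasing convergence curve is possible for GMRES [6]. Turning a $p$-coin into a coin with bias $\varphi(p)$ is the Bernoulli factory problem [8], and our proof builds an approximate factory inside G-OPE. Objectives that steer Frank-Wolfe or fictitious play along a chosen path appear in [5, 10].

## 3 Programming G-OPE with a Document

Put $w=1-K\epsilon\ge\frac12$ and use the coordinates $\boldsymbol u=(\boldsymbol\theta-\epsilon\boldsymbol 1)/w\in\Delta_K$. After $n\ge1$ steps, $nu_k$ is the number of times that topic $k$ has been selected. We call it the *count* of $k$.

Let $a_t$ and $b_t$ be the numbers of likelihood and prior draws up to step $t$, and let $\sigma$ be the time of the first likelihood draw. Before step $\sigma$, G-OPE keeps selecting one topic, which is a largest coordinate of $\boldsymbol\theta_1$. We call this topic $*$.

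For $t\ge\sigma$, the function $F_t$ is a positive multiple of $g_1+\tau_tg_2$, where
$$\tau_t=\frac{p}{1-p}\cdot\frac{b_t}{a_t}=1-\frac{S_t}{(1-p)a_t},\qquad S_t=a_t-pt. \tag{1}$$
Note that $0\le\tau_t\le9t$ for $p\in I$. If $g(\boldsymbol u)$ equals the log likelihood up to a constant, then step $t\ge\sigma$ selects the topic with the largest *score*
$$\partial_kg(\boldsymbol u)-\tau_t\,\pi(u_k),\qquad \pi(z)=\frac{(1-\alpha)w}{\epsilon+wz}. \tag{2}$$
The function $\pi$ is positive and strictly decreasing.

A *document function* is a finite sum $\sum_jd_j\log(1+\langle\boldsymbol c_j,\boldsymbol u\rangle)$ with positive integers $d_j$ and $\|\boldsymbol c_j\|_\infty\le\frac14$. We call its terms words. On the simplex,
$$1+\langle\boldsymbol c_j,\boldsymbol u\rangle=\sum_k\theta_k\Big(1+\frac{c_{jk}-\epsilon\sum_lc_{jl}}{w}\Big),$$
and each bracket is at least $\frac14$. Multiply the brackets by a small common factor and give the remaining mass of each topic to an unused word. This shows that any finite family of document functions consists, up to constants, of log likelihoods under a single topic matrix with positive entries.

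A document function is concave, so its gradient cannot be prescribed freely. Part 2 of the next lemma shows that some partial derivatives can still be arbitrary functions of the *other* coordinates.

**Lemma 1 (Approximation by documents).** *Let $\rho>0$.*

1. *If $q(\boldsymbol u)=\langle\boldsymbol c_0,\boldsymbol u\rangle-\sum_{i=1}^l\langle\boldsymbol c_i,\boldsymbol u\rangle^2$, then some document function with $2l+1$ words has all partial derivatives within $\rho$ of those of $q$ on $\Delta_K$.*
2. *Let $\mathcal R$ and $\mathcal S$ be disjoint sets of topics. For $k\in\mathcal S$, let $y_k$ be a polynomial in $(u_l)_{l\in\mathcal R}$. Then some document function $h$ satisfies $|\partial_kh-y_k|\le\rho$ on $\Delta_K$ for all $k\in\mathcal S$. If each $y_k$ is a sum of at most $E$ polynomials, each of degree at most $E$ in $r$ linear forms of these coordinates, then $|\mathcal S|E(E+1)^r$ words suffice.*

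**Proof:** For part 1, take a large integer $\nu$ in
$$\nu\log\Big(1+\frac{\langle\boldsymbol c_0,\boldsymbol u\rangle}{\nu}\Big)+\sum_{i=1}^l\sum_{\pm}\nu\log\Big(1\pm\frac{\langle\boldsymbol c_i,\boldsymbol u\rangle}{\sqrt\nu}\Big).$$

For part 2, a monomial in linear forms $\ell_1,\dots,\ell_r$ is a nonzero multiple of a partial derivative of $1/(1+\sum_i\lambda_i\ell_i)$ at $\boldsymbol\lambda=0$. If its degree is at most $E$, it is therefore a uniform limit of finite differences on the grid $\{0,\zeta,\dots,E\zeta\}^r$ as $\zeta\to0$. Hence there are vectors $\boldsymbol c_j$ supported on $\mathcal R$, with $\|\boldsymbol c_j\|_\infty\le\frac18$, and real numbers $s_{jk}$ such that
$$\Big|y_k-\sum_j\frac{s_{jk}}{1+\langle\boldsymbol c_j,\boldsymbol u\rangle}\Big|\le\frac\rho2\qquad(k\in\mathcal S).$$
The number of vectors obeys the stated bound. Put
$$h=\nu\sum_j\log\Big(1+\langle\boldsymbol c_j,\boldsymbol u\rangle+\frac1\nu\sum_{k\in\mathcal S}s_{jk}u_k\Big).$$
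For $k\in\mathcal S$, the derivative $\partial_kh$ tends uniformly to the sum above as $\nu\to\infty$. ∎

We now define the programs. There are $m$ counters $\boldsymbol x=(x_1,\dots,x_m)$, initially zero. Round $i$ takes place at step $t=\sigma+2i-1$ and increments one counter. The *state* is $(\sigma,\boldsymbol x)$, which determines both $i$ and $t$.

An *instruction* offers counters $k_1,\dots,k_Q$ with $x_{k_1}<\dots<x_{k_Q}$, together with thresholds $c_1<\dots<c_{Q-1}$. Put $c_0=-\infty$ and $c_Q=\infty$. Executing the instruction with *tolerance* $\eta$ increments some $k_j$ for which
$$c_{j-1}-\eta\le\tau_t\le c_j+\eta. \tag{3}$$
The instruction is a *write* if $Q=1$ and a *reading* otherwise.

A *program* assigns instructions to some of the states. In the other states any counter may be incremented. A run *rejects* if it ends with $x_m>0$, and otherwise it *accepts*.

To simulate a program, we give each counter two topics. One of them is selected by the instruction. The other, its shadow, copies the count and supplies the arguments of the polynomials in Lemma 1.

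**Lemma 2 (Simulation).** *Consider a program with $m\ge2$ counters. Let $K\ge2m+5$ and $\eta>0$, and let $L\ge1$ and $M\ge2L+4$ be integers. There is an instance with the following properties, where the two output topics $+$ and $-$ do not depend on the program.*

1. *The point $\boldsymbol v_+$ is the unique global maximizer of $f$, the point $\boldsymbol v_-$ is a strict local maximizer, and $f(\boldsymbol v_+)-f(\boldsymbol v_-)\ge(1-\alpha)/(10\epsilon)$.*
2. *Let $p\in I$ and $\sigma\le M$. Let $n_\sigma$ be the least $n\ge\sigma$ with $n>L$ and $n\equiv\sigma\pmod2$. In its first $n_\sigma$ steps, G-OPE executes the rounds with $t\le L+1$ with tolerance $\eta$ and selects no output topic. At every step $n_\sigma<t\le M$, it selects $+$ if this run accepts and $-$ if it rejects.*
3. *If also $\frac12\le\tau_t\le2$ for all $t>M$, then it selects that output topic at every step $t>n_\sigma$. Hence $\boldsymbol\theta_t$ converges to the corresponding vertex.*

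**Proof:** Besides $*$, name two topics $0$ and $\dagger$ so that $u_0\le u_\dagger$ at $\boldsymbol\theta_1$. Name further topics $+,-$, then counters $1,\dots,m$, and shadows $1',\dots,m'$. Let $\mathcal Z$ consist of $*$, $\dagger$ and all unnamed topics.

*A quadratic that schedules the steps.* Put $z=u_0-u_\dagger-u_*/M$ and
$$q(\boldsymbol u)=\frac{u_++u_-}{4L+2}-\frac12\sum_{k=1}^m\Big(u_k-u_{k'}-\frac{u_0}4\Big)^2-A\Big(\frac{z^2}2+\sum_{k\in\mathcal Z}u_k\Big).$$
We first describe any run with $\sigma\le M$ that selects a maximizer of $\partial_kq$ at each step from $\sigma$ on.

At step $\sigma$ the point is $\boldsymbol\theta_1$ or $\boldsymbol v_*$, so $z\le-1/(KM)$. The last term of $q$ contributes at least $A/(KM)$ to $\partial_0q$ and at most zero to the other derivatives. Fix $A$ so large that topic $0$ is the unique maximizer at both points.

Now suppose that $n\ge\sigma$ steps are complete and that the counts of $0$, $*$, $\dagger$ are $1$, $\sigma-1$, $0$. Then $u_0=1/n$ and $0<z\le1$, so the last term of $q$ contributes at most zero to every derivative. The outputs have derivative $1/(4L+2)$. There are two cases.

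- Every counter equals its shadow. Then all counters have derivative $1/(4n)$, and all other non-output topics have derivative at most zero. The maximizers are the counters if $n\le L$, and the outputs if $n>L$.
- One counter $k$ exceeds its shadow by one, the others equal theirs, and $n\le L+1$. Then $\partial_{k'}q=3/(4n)>1/(4L+2)$, and every other non-output topic has derivative at most $1/(4n)$. So $k'$ is the unique maximizer.

By induction, the run selects $0$, then alternates between a counter and its shadow through step $n_\sigma$, and then selects only outputs. In all these situations the maximizers lead the other topics by at least a constant $\mu>0$ that is independent of $n$. We may assume that $\mu\le1/(4L+2)$.

*Polynomials that hold the instructions.* Let $\mathcal R=\{0,*,1',\dots,m'\}$ and $\mathcal S=\{1,\dots,m,+,-\}$. At the start of a round,
$$u_0=1/n,\qquad u_*=(\sigma-1)/n,\qquad u_{k'}=x_k/n,$$
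so the coordinates in $\mathcal R$ determine the state. Finitely many states have $n\le L$. At each one that has an instruction, write $\pi_j=\pi(x_{k_j}/n)$ and prescribe
$$y_{k_1}=0,\qquad y_{k_{j+1}}=y_{k_j}-c_j(\pi_j-\pi_{j+1}). \tag{4}$$
For counters that are not offered, prescribe $y_k=-9M\pi(0)-1$. Interpolate these values by polynomials in the coordinates in $\mathcal R$. For the outputs, put
$$\gamma=\frac{1-\alpha}{8\epsilon},\qquad y_+=\gamma-2\gamma Mu_{m'},\qquad y_-=0.$$

Choose $\rho$ so that $4\rho$ is smaller than $1$, than $\gamma/5$, and than all the positive numbers $\eta(\pi_j-\pi_{j+1})$. Take $h$ from part 2 of Lemma 1. Then choose $\Lambda$ with
$$\Lambda\mu>2\Big(\max_{k,\boldsymbol u}|\partial_kh|+\rho+9M\pi(0)\Big). \tag{5}$$
Let $g$ be the sum of $h$ and the approximation of $\Lambda q$ from part 1 of Lemma 1. This defines the instance.

*The rounds.* At all steps considered in parts 2 and 3 we have $\tau_t\le9M$. By (2) and (5), G-OPE selects a maximizer of $\partial_kq$, so it follows the schedule above.

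In a round, a counter that is not offered has a lower score than $k_1$. By (4), the score of $k_{j+1}$ minus that of $k_j$ is within $4\rho$ of $(\tau_t-c_j)(\pi_j-\pi_{j+1})$. Comparing the selected counter with its neighbors in the list gives (3).

*The outputs.* Since $w\ge\frac12$ and $\epsilon\le\frac1{16}$, we have $\pi(0)\ge4\gamma$ and $\pi(\frac12)\le2(1-\alpha)\le\gamma$. Therefore
$$\pi(0)-\pi(v)\ge3\gamma\qquad\text{for }v\ge\tfrac12. \tag{6}$$
The score of $+$ minus that of $-$ is within $\gamma/5$ of
$$\gamma-2\gamma Mu_{m'}-\tau_t\big(\pi(u_+)-\pi(u_-)\big). \tag{7}$$

After acceptance $u_{m'}=0$, and inductively $u_-=0$. So (7) is at least $\gamma$, and $+$ is selected.

After rejection $u_{m'}\ge1/n$ and $n_\sigma\le L+2$, and inductively $u_+=0$. For $t\le M$, (7) is at most $-\gamma$. For $t>M$, we have $u_-=1-n_\sigma/n\ge\frac12$ and $\tau_t\ge\frac12$, so (7) is at most $-\gamma/2$ by (6). Thus $-$ is selected. This proves parts 2 and 3.

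*The maximizers.* We have $q\le(u_++u_-)/(4L+2)$, with equality on the edge $u_++u_-=1$. Suppose that a point has mass $W>0$ outside the outputs. Moving that mass to $+$ raises $\Lambda q$ by at least $\Lambda\mu W$. By (5), it changes $f-\Lambda q$ by less than this amount. So all global maximizers lie on the edge.

Along the edge, the derivative of $g$ toward $+$ is at least $4\gamma/5$. The function $g_2$ is convex and has equal values at the two ends. Hence $f(\boldsymbol v_+)-f\ge(4\gamma/5)u_-$ on the edge, which gives uniqueness and the stated gap.

Finally, consider the scores (2) at $\boldsymbol v_-$ with $\tau_t=1$. Topic $-$ strictly beats the non-output topics by (5), and it strictly beats $+$ by (6) and (7). All feasible directional derivatives of $f$ are therefore negative, so $\boldsymbol v_-$ is a strict local maximizer. ∎

## 4 The Power and the Cost of the Bernoulli Parameter

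### 4.1 Possible Tuning Curves

A program sees only $\tau_t$, which tends to 1 for every $p$. Even the limit law of $\sqrt t(\tau_t-1)$ is the same for $p$ and $1-p$. We will recover $p$ from the largest speed at which $\tau_t$ can rise. This takes many trials but only bounded memory.

**Lemma 3 (Finite memory).** *Consider an automaton with $J$ states that works in cycles. In each cycle it makes one reading, with outcome "low" or "high", and then changes state. Its thresholds and transitions may depend on $\sigma$ and on the cycle number. For every even $s\ge4J+2$, a program with four counters simulates it with one cycle every $s$ steps.*

**Proof:** The first round increments counter 2. Counters 3 and 4 are registers, which exchange roles after each cycle. At the start of a cycle, the residue modulo $2J$ of one register encodes the state of the automaton and the parity of $x_1$.

The first round of the cycle is the reading, which offers counters 1 and 2. The new parity of $x_1$ reveals its outcome. Each of the other $s/2-1\ge2J$ rounds increments the other register if its residue does not yet encode the new state and parity. Otherwise the round increments counter 2.

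At most $2J-1$ register increments are needed. So in each cycle $x_2$ grows by at least one and $x_1$ by at most one, and $x_1<x_2$ at every reading. Every instruction is determined by $(\sigma,\boldsymbol x)$. ∎

**Theorem 1 (Universality of tuning curves).** *Let $K\ge15$ and $\delta\in(0,1)$, and let $\varphi:I\to[0,1]$ be continuous. There is an instance with a unique global maximizer $\boldsymbol v_+$ and a strict local maximizer $\boldsymbol v_-$, satisfying $f(\boldsymbol v_+)-f(\boldsymbol v_-)\ge(1-\alpha)/(10\epsilon)$, such that for every $p\in I$,*
$$|\Pr(\boldsymbol\theta_t\to\boldsymbol v_+)-\varphi(p)|\le\delta,\qquad|\Pr(\boldsymbol\theta_t\to\boldsymbol v_-)-(1-\varphi(p))|\le\delta .$$

**Proof:** Put $\delta'=\delta/10$. At a cost of $\delta'$, assume that $\delta'\le\varphi\le1-\delta'$. Let
$$z(p)=\frac{\Phi^{-1}(\varphi(p))}{\sqrt{p(1-p)}} .$$
Take a grid $0.1=p_0<\dots<p_G=0.9$ with spacing $\kappa$, such that $z$ varies by at most $\delta'$ over distances up to $2\kappa$. Fix $\sigma_0$ with $0.9^{\sigma_0}\le\delta'$, and fix an even $s\ge\max\{8G+10,\,50/\kappa\}$.

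We describe an automaton with $2(G+1)$ states and cycles of $s$ steps. It remembers its last outcome and an estimate $\hat p$ on the grid, initially $p_0$. The tolerance is chosen last, so that $\eta<\min\{1/(2t),\delta'/\sqrt t\}$ at all readings when $\sigma\le\sigma_0$.

*A one-sided test.* The automaton runs phases $j=0,\dots,G$, each made of trials of two cycles. A trial at time $t$ compares $\tau_t$ with $1-1/(2t)$, and then compares $\tau_{t+s}$ with
$$1+\frac{s+1}{(1-p_j)t}.$$
The trial *passes* if the outcomes are low and then high. In that case $\hat p$ is set to $p_j$.

Suppose that a trial passes. The first outcome gives $\tau_t\le1$. By (1), $a_t\ge pt$ and $S_{t+s}\ge-ps$, so
$$\tau_{t+s}\le1+\frac{s}{(1-p)t}.$$
The second outcome gives $\tau_{t+s}>1+s/((1-p_j)t)$. Hence $p>p_j$.

Call a trial *favorable* if $1<S_t<3$ and the next $s$ draws are all prior draws. Then $\tau_t<1-1/t$, so the first outcome is low. Also
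$$t(\tau_{t+s}-1)>\frac{t(ps-3)}{(1-p)(pt+3)}\longrightarrow\frac{s}{1-p}-\frac3{p(1-p)}$$
uniformly on $I$ as $t\to\infty$. If $p\ge p_j+\kappa$, this limit exceeds $(s+1)/(1-p_j)$ by at least $s\kappa-34-10\ge6$. We start the phases late enough that every favorable trial with $p\ge p_j+\kappa$ passes.

*Favorable trials occur, uniformly in $p$.* Condition on a value $\sigma\le\sigma_0$ and fix the start of a phase. Along the trial times, $S_t$ is a nondegenerate mean-zero random walk with steps of size at most $2s$. It changes sign infinitely often almost surely, so it visits $[-2s,2s]$ infinitely often.

From a value $S$ in this interval, the possible values after $\nu$ more trials are $S-2s\nu p+\{0,\dots,2s\nu\}$. For a fixed large $\nu$, one of them lies in $(1,3)$. So each visit is followed by a favorable trial within bounded time, with conditional probability bounded below. By the strong Markov property, a favorable trial occurs almost surely.

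For a fixed sequence of draws, being favorable is an open condition on $p$. The probability that none of the first $\nu$ trials is favorable is therefore upper semicontinuous in $p$. It decreases to zero as $\nu\to\infty$, and by Dini's theorem the convergence is uniform on $I$.

Choose the phase lengths one after another, so that each phase lacks a favorable trial with probability at most $\delta'/(G+1)$ for all $p\in I$ and $\sigma\le\sigma_0$. With conditional probability at least $1-\delta'$, the final estimate then satisfies
$$p-2\kappa\le\hat p\le p. \tag{8}$$

*The decision.* In a much later cycle, at time $t$, the automaton compares $\tau_t$ with $1+z(\hat p)/\sqrt t$ and accepts if the outcome is low. Put $Y=\sqrt t(\tau_t-1)$. Under (8), it accepts when $Y<z(p)-2\delta'$ and rejects when $Y>z(p)+2\delta'$.

Given $\sigma$, the variable $a_t-1$ is binomial with parameters $t-\sigma$ and $p$. By (1) and the Berry–Esseen theorem, the distribution function of $Y$ tends to $y\mapsto\Phi(y\sqrt{p(1-p)})$, uniformly in $y$, $p\in I$ and $\sigma\le\sigma_0$. Choose the cycle so late that the error is at most $\delta'$. Shifting $y$ by $2\delta'$ changes the limit by at most $\delta'$. So the conditional probability of acceptance is within $3\delta'$ of $\varphi(p)$.

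*The instance.* Simulate the automaton by Lemma 3. After its last cycle, every round increments counter 2 if it has accepted, and a fifth counter otherwise.

Apply Lemma 2 with $m=5$ and with $L$ so large that at least one such round takes place whenever $\sigma\le\sigma_0$. By Hoeffding's inequality and a union bound over $t$, we can choose $M\ge2L+4$ so that the condition in part 3 fails with probability at most $\delta'$ for all $p\in I$. The errors add up to at most $6\delta'<\delta$. ∎

**Corollary 1 (No fixed choice is safe).** *Let $K\ge15$ and $\delta\in(0,1)$. For every finite grid in $I$, there is an instance as in Theorem 1 on which each grid value leads to $\boldsymbol v_-$ with probability at least $1-\delta$, while some $p\in I$ leads to $\boldsymbol v_+$ with probability at least $1-\delta$. The same holds with the grid replaced by a random $p$ drawn from any fixed distribution on $I$.*

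**Proof:** Apply Theorem 1 with accuracy $\delta/2$. Take for $\varphi$ a bump of height one whose support misses the grid, or has probability at most $\delta/2$. ∎

### 4.2 The Number of Documents Needed for Tuning

We now stop G-OPE after $T$ steps and measure it by log predictive probability, one of the two measures in [17]. A *test document* $X$ consists of observed counts $\boldsymbol d$ and a list $\boldsymbol w_{ho}$ of held-out words. Put
$$\psi(X,\boldsymbol\theta)=\frac1{|\boldsymbol w_{ho}|}\sum_{j\in\boldsymbol w_{ho}}\log\sum_k\theta_k\beta_{kj},\qquad\Psi_X(p)=\mathbb E\,\psi(X,\boldsymbol\theta_{T+1}),$$
where the expectation is over the draws of G-OPE on $\boldsymbol d$. To fix the scale, we require that $\psi(X,\cdot)$ varies by at most 1. We subtract a constant depending on $X$ so that its values lie in $[0,1]$.

A *tuning rule* receives $\boldsymbol\beta$ and $N$ independent test documents from an unknown distribution, and returns some $\hat p\in I$. With $\Psi=\mathbb E_X\Psi_X$, its regret is $\sup_{p\in I}\Psi(p)-\mathbb E\Psi(\hat p)$. Let $R(N,T,K)$ be the infimum, over tuning rules, of the worst regret over all vocabularies, topic matrices and distributions. Define
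$$D=D(T,K)=\log\binom{T+\min\{K,T^2\}}{T}.$$

For the lower bound we need a program that extracts $\Omega(D)$ bits of $p$. The empirical frequency of $T$ coin tosses gives only $O(\log T)$ bits. The remaining bits come from the factor $p/(1-p)$ in (1), which can be read once $a_t$ is known exactly.

**Lemma 4 (Identifying the parameter).** *There are absolute constants $c,T_0>0$ with the following property. Let $T\ge T_0$ and $K\ge29$, and let $J\subset I$ be an interval of positive length. There are an integer $B\ge cD$, a set of $2^B$ candidates in $J$, a tolerance $\eta>0$, and a program with at most $(K-9)/2$ counters and a fixed number of rounds, at most $T/8$. For each candidate $p$, with probability at least $0.9$, we have $\sigma\le T/10$ and a fixed function of the final state equals $p$.*

**Proof:** The event $\sigma>T/10$ has exponentially small probability, and we exclude it. Shrink $J$ so that its length is at most $1/T$ and the odds $r=p/(1-p)$ vary over $J$ by a factor less than $1+1/T$.

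Fix $t\le T$. Consecutive values of $(t-a)/a$, for $1\le a<t$, differ by a factor at least $1+1/T$. So the values of $\tau_t=r(t-a)/a$ for different $a$ fill disjoint intervals, which decrease with $a$. In particular, distinct pairs $(r,a)$ give distinct values. All thresholds below avoid the finitely many relevant values of $\tau_t$, so a small $\eta$ makes the readings exact.

*Case 1: $K\le400T$.* Put
$$P=\min\{\lfloor(K-17)/12\rfloor,\lfloor T/400\rfloor\},\qquad s_0=\lceil8\sqrt T\rceil,$$
and let $s\ge2$ be the largest power of two not exceeding $T/(200P)$. The candidates have odds $r_0+\zeta z$ for integers $0\le z<s^P$, where $[r_0,r_0+\zeta s^P]$ lies in the range of odds of $J$. Write $z=\sum_{j=1}^Pz_js^{P-j}$ in base $s$.

The program has a locking stage of $s_0$ readings with four counters. It is followed by $P$ phases, each with $s$ readings and six counters of its own. The total number of counters is $6P+4\le(K-9)/2$.

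First, writes load the four locking counters with $0,s_0,2s_0,3s_0$, and each group of six with $0,s,\dots,5s$. The values within a group then stay strictly ordered at all of its readings. Outcomes are assigned to counters in increasing order of $\tau_t$. Loading takes $E=15Ps+6s_0$ rounds, and the whole program takes $16Ps+7s_0\le T/8$ rounds.

At the first reading, $a_t-1$ is binomial with parameters $2E+1$ and $p$, and $E\ge15T/400$. Let $p^\circ$ be any fixed candidate, and start with the estimate
$$\hat a=\lfloor p^\circ(2E+1)-4\sqrt T\rfloor .$$
By Chebyshev's inequality, $a_t$ is within $3\sqrt T$ of its mean with probability at least $35/36$. For large $T$, this event gives $\hat a\ge1$, $0\le a_t-\hat a\le s_0$ and $b_t\ge4$. We assume it from now on. All values of $a$ tested below then satisfy $1\le a<t$.

Each locking reading finds $\min\{3,a_t-\hat a\}$ and adds it to $\hat a$. Since $a_t$ grows by at most two per round, $\hat a=a_t$ after the last locking reading.

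In phase $j$, each reading finds a pair $(\Delta,e)$. Here $\Delta=a_t-\hat a\in\{0,1,2\}$ is added to $\hat a$, and $e$ is a bit defined as follows. Let $o_l$ be the number of outcomes with $e=1$ so far in phase $l$, and put $Z=\sum_lo_ls^{P-l}$. Then $e=1$ exactly when $z\ge Z+s^{P-j}$. Within the interval for $a=\hat a+\Delta$, this is tested by the threshold
$$\frac{t-a}{a}\Big(r_0+\zeta\big(Z+s^{P-j}-\tfrac12\big)\Big). \tag{9}$$
Two further thresholds separate the three intervals.

The quantities $\hat a$, $o_l$ and $Z$ are affine functions of the counters, so these instructions depend only on the state. By induction on $j$, the number $o_j$ increases in each round of phase $j$ until it equals $z_j$, and then stays there. Thus $Z=z$ at the end.

Here $B=P\log_2s$, with $P=\Omega(K)$ and $s\ge\max\{2,T/(400K)\}$. Since $D\le K\log(e(1+T/K))$, we have $B=\Omega(D)$.

*Case 2: $K>400T$.* Put
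$$Q=\min\{\lfloor K/T\rfloor,\lfloor\sqrt T/10\rfloor\}\ge400,\qquad W=\Big\lfloor\frac T{30Q}\Big\rfloor,\qquad B=\Big\lfloor\frac T{200}\log_2Q\Big\rfloor .$$
Take any $2^B$ candidates in $J$. Load a bank of $2Q$ counters with $0,1,\dots,2Q-1$, and then run $W$ waves.

A wave contains $Q$ readings. Each offers $Q$ bank counters that have not yet been incremented in this wave. Each is followed by a write to a private counter reserved for that reading and that outcome. The wave ends with $Q$ writes that increment the rest of the bank.

Every bank counter gains one per wave, so the offered counters always have distinct values. The state determines all previous outcomes: the private counters record them, and an outcome not yet recorded is visible in the bank. The program uses at most $2Q^2+3QW\le T/8$ rounds and $2Q+Q^2W\le(K-9)/2$ counters.

Except with probability at most $0.9^{400}$, a prior draw occurs before the first reading. On this event the program maintains a set $H$ that contains the true pair $(r,a_t)$. At the first reading, $H$ consists of all candidate odds paired with all $1\le a<t$.

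A reading sorts $H$ by the value of $\tau_t$, splits it into at most $Q$ consecutive groups of size at most $\lceil|H|/Q\rceil$, and keeps the observed group. If the next reading is $l$ steps later, each pair $(r,a)$ is replaced by $(r,a),\dots,(r,a+l)$. Here $l=4$ within a wave, and $l=2Q+4$ between waves.

If $|H|\le Q$ at some reading, its outcome identifies $p$. Otherwise every reading multiplies $|H|$ by at most $2/Q$. Since $10/Q\le1/(2\sqrt Q)$ and $QW\ge T/60$, this would give
$$1\le2^BT\Big[\Big(\frac{10}Q\Big)^Q\frac{2Q+5}5\Big]^W\le2^BT\,Q^{-QW/2}\le T\,Q^{-T/300},$$
which is false for large $T$. Finally, $D\le T\log(e(1+\min\{K/T,T\}))=O(B)$. ∎

**Theorem 2 (Minimax regret of tuning).** *There are absolute constants $c,C,T_0>0$ such that, for all $T\ge T_0$, $K\ge29$ and $N\ge1$,*
$$c\min\Big\{1,\sqrt{D/N}\Big\}\le R(N,T,K)\le C\min\Big\{1,\sqrt{D/N}\Big\}.$$
*The upper bound holds for every performance measure $\psi$ with values in $[0,1]$. If $K\le400T$, the lower bound holds with a vocabulary of size at most $T^C$.*

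**Proof:** *Upper bound.* Fix a test document $X$. Step 1 has at most two possible selections, and neither depends on $p$.

At a step $t\ge2$, topics with equal counts have equal prior terms in (2). So, given the count vector, only one topic of each count can be selected, whatever $\tau_t$ is. This also covers $t<\sigma$, when $*$ is the only topic with its count. There are thus at most $t$ possible selections. The number $U$ of count vectors reachable within $T$ steps, over all draws and all $p$, satisfies
$$U\le\min\Big\{2T\cdot T!,\ \binom{T+K}{T}\Big\}.$$
We have $D\ge\log T$ always, and $D\ge T\log T$ when $K\ge T^2$. Hence $\log(T^3U)=O(D)$.

Given a count vector and a value $a_t\ge1$, the selection is the highest of at most $T$ lines in $\tau_t$. So it changes at fewer than $T$ values of $p$. Altogether there are at most $T^2U$ such values. Between them, the output for each sequence of draws is constant, so $\Psi_X$ is a polynomial of degree at most $T$.

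For any level $y$, the indicator of $\Psi_X(p)>y$ is therefore constant on each of $O(T^3U)$ intervals. As in [1], any $l$ documents with assigned levels produce $O(lT^3U)$ patterns as $p$ varies. They can produce all $2^l$ patterns only if $l=O(D)$. So the class $\{X\mapsto\Psi_X(p):p\in I\}$ has pseudo-dimension $O(D)$.

For a class of $[0,1]$-valued functions with pseudo-dimension at most $l\ge1$, the expected largest deviation between the mean of $N$ samples and the true mean is $O(\sqrt{l/N})$ [16, Theorems 2.6.7 and 2.14.1]. A rule that maximizes the sample mean to within $1/N$ therefore has regret $O(\sqrt{D/N})$. The regret is also at most 1.

*Lower bound.* We use Lemma 2 with $M=T$ and $L=\lfloor T/2\rfloor-2$. Add two words $j_+$ and $j_-$. The word $j_\pm$ has the same small probability under all topics except $\pm$, where its probability is $e$ times larger. Up to a constant, holding out $j_\pm$ gives the performance
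$$\psi_\pm(\boldsymbol\theta)=\log\big(1+(e-1)\theta_\pm\big)\in[0,1].$$

By part 2 of Lemma 2, after $T$ steps one output topic has count zero and the other has count $\max\{0,T-n_\sigma\}$. If $\sigma>T$, both counts are zero. Therefore
$$A(p)=\tfrac12\,\mathbb E\big[\psi_+(\boldsymbol\theta_{T+1})+\psi_-(\boldsymbol\theta_{T+1})\big]$$
is a polynomial in $p$ that does not depend on the program.

The integer $B$ constructed in Lemma 4 depends only on $T$ and $K$. Put $\lambda=\min\{\frac12,\frac1{25}\sqrt{B/N}\}$. Choose an interval $J\subset I$ on which $A\ge\max_IA-\lambda/40$, and apply Lemma 4. Label the candidates $p_{\boldsymbol\xi}$, with $\boldsymbol\xi\in\{\pm1\}^B$, by the binary digits of their ranks $0,\dots,2^B-1$.

For each $i\le B$, extend the program by two counters, numbered $m-1$ and $m$. Every remaining round increments $m-1$ if the identified candidate has $\xi_i=1$, and increments $m$ otherwise. Since $2m+5\le K$, Lemma 2 turns this program into a document $\boldsymbol d_i$. These documents use disjoint sets of words and share one topic matrix.

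Let $h_i(p)=\mathbb E[\psi_+-\psi_-]\in[-1,1]$, where G-OPE is run on $\boldsymbol d_i$. If $p=p_{\boldsymbol\xi}$ and the identification succeeds, the program finishes before step $L$, and the output topic with sign $\xi_i$ gets count at least $T/2$. Its proportion is then at least $\epsilon+\frac14$. As $\epsilon\le1/58$,
$$\xi_i(\psi_+-\psi_-)\ge\log\Big(1+\frac{(e-1)/4}{1+(e-1)\epsilon}\Big)>\frac13 .$$
Consequently
$$\xi_ih_i(p_{\boldsymbol\xi})\ge\frac{0.9}3-0.1=\frac15. \tag{10}$$

We finish with Assouad's method [15]. Under the distribution $\mathcal P_{\boldsymbol\xi}$, the observed part is $\boldsymbol d_i$ with $i$ uniform. The held-out word has sign $\xi_i$ with probability $(1+\lambda)/2$, and the opposite sign otherwise. Then
$$\Psi(p)=A(p)+\frac\lambda{2B}\sum_{i=1}^B\xi_ih_i(p).$$
By (10) and the choice of $J$,
$$\sup_I\Psi\ge\max_IA-\frac\lambda{40}+\frac\lambda{10}.$$

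If $\boldsymbol\xi$ and $\boldsymbol\xi'$ differ in one coordinate, the Kullback–Leibler divergence between $\mathcal P_{\boldsymbol\xi}$ and $\mathcal P_{\boldsymbol\xi'}$ is
$$\frac\lambda B\log\frac{1+\lambda}{1-\lambda}\le\frac{3\lambda^2}B .$$
By Pinsker's inequality, the total variation distance between the laws of $N$ samples is at most $\sqrt{3N\lambda^2/(2B)}\le1/20$.

Now draw $\boldsymbol\xi$ uniformly. Pairing the vectors that differ only in coordinate $i$ gives $\mathbb E[\xi_ih_i(\hat p)]\le1/20$ for every tuning rule. So $\mathbb E\Psi(\hat p)\le\max_IA+\lambda/40$, and the average regret is at least $\lambda/20$. Since $B=\Omega(D)$, the lower bound follows. The vocabulary size is checked in Section 6. ∎

## 5 Conclusion

The flexibility that Vu et al. observed has no worst-case restriction on its shape. With 15 topics, the success probability of G-OPE can approximate any continuous curve in $p$. As a consequence, no choice of $p$ made in advance gives a positive worst-case probability of finding the MAP estimate. Choosing $p$ from data is possible, and for $K\ge29$, large $T$ and small $\delta$ it takes $\Theta(D(T,K)/\delta^2)$ documents.

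We have not optimized the constants, so Theorem 2 gives no numerical estimate for the value $T=50$ used in [17]. Our constructions also need very large word counts. We leave open the cost of tuning for short documents, and for Online-GOPE, where the topics change during learning.

## 6 Vocabulary Size

Let $K\le400T$, so that the programs in Theorem 2 come from Case 1 of Lemma 4. We assign instructions only to states that some candidate reaches on the good event of that proof. Each program has $P+3$ stages: loading, locking, the $P$ phases, and the final writes. The stage is determined by $n$ and $\sigma$.

By (4) and (9), within a stage each prescribed value $y_k$ has the form $A_1+A_2Z$. Here $A_1$ and $A_2$ depend only on $n$, $\sigma$, $\hat a$ and at most six counters that are fixed for the stage. This includes the final writes: since $s$ is a power of two, the bit $\xi_i$ is determined by a single digit $z_j$, and hence by the counters of one phase.

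Because $u_0=1/n$, an affine function of the counters becomes a linear form in $(u_l)_{l\in\mathcal R}$ when it is multiplied by $u_0$. So $Zu_0$ is a linear form. Moreover, $A_1$ and $nA_2$, extended by zero outside the stage, are functions of at most nine linear forms: $u_0$, $u_*$, $\hat au_0$ and six shadows.

These nine forms take $T^{O(1)}$ joint values on the relevant states. Any function on $E$ points is the restriction of a polynomial of degree less than $E$. Writing $A_1+A_2Z=A_1+(nA_2)(Zu_0)$, we can thus take each $y_k$ to be a sum of $O(T)$ polynomials of degree $T^{O(1)}$, each in ten linear forms.

Lemma 1 then gives $T^{O(1)}$ words for $h$ and $O(T)$ words for $\Lambda q$. There are $B\le T$ documents, so the whole vocabulary has size $T^{O(1)}$.
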